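# MULTICLASS PROJECTED CALIBRATION: MINIMAX ESTIMATION AND THE LOGARITHMIC LIMIT OF CROSS-ENTROPY STATIONARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For inputs with finite support, recent work determines when a linear head with zero cross-entropy gradient must be calibrated. It leaves continuous inputs open and does not determine the size of the error when its criterion fails. We extend the criterion to every input distribution and then find the best guarantee that $d$ features can provide. Suppose the feature span contains an intercept and one normalized variable with bounded density. However the other features are chosen, some label distribution has a global population minimizer with projected smooth calibration error $\Omega(1/\log d)$. For uniform inputs and any fixed number of classes, an explicit feature map attains this order. Guaranteeing error $\alpha$ through stationarity in this setting therefore takes $\exp(\Theta(1/\alpha))$ features. We also determine the minimax rate for auditing the metric. With $K$ classes, projection budget $m\ge1$ and $n\ge K^2$ observations, both estimation and testing have rate $\sqrt{\min\{m,K\}K/n}$.

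## 1 INTRODUCTION

Training a linear head to stationarity makes its label residual orthogonal to the frozen features. Calibration asks for orthogonality to functions of the prediction. Anonymous (2026), cited below as [S], compares these requirements on finite input spaces. By [S, Theorem 2], stationarity forces calibration under every label law exactly when the features span the indicators of the prediction's level sets.

This criterion separates zero error from positive error. A positive error could still be negligible, and one might expect it to fall quickly as features are added. We therefore ask: *how much calibration can stationarity guarantee with $d$ features?* We prove three results.

**The criterion for arbitrary inputs (Theorem 2).** We remove finite support and weaken bounded features to integrable features. The guarantee holds precisely when the head makes finitely many predictions and the features isolate each of them. This supplies the continuous-support characterization left open in [S].

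**The optimal guarantee from $d$ features (Theorem 3).** This is our main result. An intercept and one sufficiently diffuse feature force worst-case error of order at least $1/\log d$. The other features may be discontinuous and may be tailored to the input distribution. A matching construction shows that the order in $d$ is exact.

**The minimax cost of auditing (Theorem 1).** The bounds in [S, Theorem 1] concern one estimator and differ by a logarithm. We remove the logarithm and prove a lower bound for all estimators and tests. This answers the minimax question of [S] throughout the range of its lower bound.

## 2 RELATED WORK

Gopalan et al. (2024) introduced projected smooth calibration, and [S] is the closest work on its relation to stationarity. Our proof of Theorem 2 reuses two devices from [S]: perturbing the label law orthogonally to the features, and separating predictions with a generic projection.

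Błasiok et al. (2023) relate smooth calibration to the loss that Lipschitz post-processing can save, and give an example of miscalibrated logistic regression. Theorem 3 shows how slowly any enlargement of the features can remove such examples. Błasiok et al. (2024) prove that, for a fixed data distribution, loss-optimal networks are multicalibrated at most sizes. Here the features are fixed first and the label law varies, as in [S].

Gupta et al. (2020) and Rossellini et al. (2025) show that distribution-free guarantees for metrics that condition on exact predictions require essentially discrete outputs. Those obstructions come from sampling. Ours holds at the population level, for a metric that is stable under rounding. Our use of large-logit points to balance a convex objective resembles the constructions of Long and Servedio (2010).

For estimation, Chu and Raginsky (2023) removed a logarithm from the complexity of Lipschitz compositions by generic chaining. Our upper bound is a weighted use of that idea. Gopalan et al. (2024) used XOR instances to prove computational hardness of auditing. We combine many planted XOR instances with the classical second-moment method to obtain a statistical lower bound.

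## 3 PROBLEM FORMULATION

Let $X\sim P_X$ take values in a measurable space, let $Y\in\{e_1,\dots,e_K\}$ with $K\ge2$, and put $\eta(x)=\mathbb E[Y\mid X=x]$. Fix a feature map $\varphi$ into $\mathbb R^d$ with $\mathbb E\|\varphi(X)\|_2<\infty$. Its coordinates span a subspace $V\subset L^1(P_X)$. For bounded $u$, we write $u\perp V$ if $\mathbb E[uv]=0$ for all $v\in V$.

A head $W\in\mathbb R^{K\times d}$ predicts $p_W=\operatorname{softmax}(W\varphi)$. Its population cross-entropy $L(W)$ is convex, and
$$\nabla L(W)=\mathbb E[(p_W-\eta)\varphi^\top].$$
Thus $W$ is a global minimizer exactly when every coordinate of $\eta-p_W$ is orthogonal to $V$.

We use the witnesses and metric of [S]:
$$\mathcal H_m=\{p\mapsto\phi(a^\top p):\ \|a\|_\infty\le1,\ \|a\|_2^2\le m,\ \phi:[-1,1]\to[-1,1],\ \operatorname{Lip}(\phi)\le1\},$$
$$\operatorname{psCE}_m(p)=\sup_{w\in\mathcal H_m^K}\big|\mathbb E\langle Y-p(X),w(p(X))\rangle\big|.$$
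Averaging over $n$ i.i.d. observations in place of the expectation gives $\widehat{\operatorname{psCE}}_m$. Every member of $\mathcal H_m$ is $1$-Lipschitz in $\ell_1$.

**What stationarity guarantees.** With $P_X$ fixed, define
$$\mathcal E_m(\varphi)=\sup\{\operatorname{psCE}_m(p_W):\ (\eta,W)\text{ satisfies }\nabla L(W)=0\}.$$
This is the smallest calibration bound that exact training of the head achieves for all label laws.

## 4 MINIMAX ESTIMATION ERROR

We begin with a predictor chosen independently of the audit sample. Put $\mu=\min\{m,K\}$.

**Theorem 1.** *Let $K\ge2$ and $m\ge1$. For every predictor, data distribution and $n\ge1$,*
$$\mathbb E\big|\widehat{\operatorname{psCE}}_m-\operatorname{psCE}_m\big|\le C\sqrt{\mu K/n},$$
*where $C$ is universal. Conversely, if $n\ge K^2$, there are an input law and a strictly positive predictor $p$ for which every test of*
$$\eta=p\qquad\text{against}\qquad\operatorname{psCE}_m(p)\ge\tfrac1{230}\sqrt{\mu K/n}$$
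*has type I error plus worst-case type II error at least $2/3$.*

*Proof.* See Appendix A. □

Thresholding an estimator produces a test, so the minimax expected absolute error is $\Theta(\sqrt{\mu K/n})$ for $n\ge K^2$. In this range, no other estimator improves on the empirical score by more than a constant factor in the worst case.

## 5 WHEN STATIONARITY IMPLIES CALIBRATION FOR GENERAL INPUTS

**Theorem 2.** *Fix any $P_X$, an integrable feature map, a head $W$ and $m>0$. The following are equivalent.*

1. *Every label law with $\nabla L(W)=0$ has $\operatorname{psCE}_m(p_W)=0$.*
2. *Outside a null set, $p_W$ takes at most $d$ values, and the indicator of each level set belongs to $V$.*

*Moreover, $\mathcal E_m(\varphi)=0$ if and only if $V$ is the space of functions constant on the cells of a finite partition.*

*Proof.* See Appendix B. □

On finite support, the first equivalence is [S, Theorem 2]. In general, finiteness of the set of predictions is part of the conclusion. A single continuously distributed feature therefore makes $\mathcal E_m(\varphi)$ positive. We next determine how small it can be.

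## 6 CALIBRATION WITH FINITELY MANY FEATURES

**Theorem 3.** *There are universal constants $A,c>0$ such that the following hold for all $K\ge2$, $m\ge1$ and $d\ge2$.*

*(a) Let $P_X$ be arbitrary and let $\varphi$ be an integrable feature map into $\mathbb R^d$ with $1\in V$. Suppose that some $\xi\in V$ and $\rho\in(0,1]$ satisfy*
$$\mathbb E|\xi|\le1,\qquad\sup_{t\in\mathbb R}\mathbb P(|\xi-t|\le\rho)\le d^{-A}.\tag{1}$$
*Then*
$$\mathcal E_m(\varphi)\ge\frac{c}{\log(d/\rho)}.$$

*(b) Let $X$ be uniform on $[0,1]$. There is a bounded feature map of dimension at most $d$, whose span contains $1$ and $x$, such that*
$$\mathcal E_m(\varphi)\le\frac{68(K-1)}{\lfloor\log_2d\rfloor}.$$

*Proof.* See Appendices C and D. □

If $\mathbb E|\xi|\le1$ and $\xi$ has density at most $\kappa$, with $\kappa\ge1$, we may take $\rho=d^{-A}/(2\kappa)$. The lower bound is then of order $1/\log(\kappa d)$. In particular, for uniform inputs and fixed $K$,
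$$\inf_{\varphi:\ \dim V\le d,\ \ 1,x\in V}\mathcal E_m(\varphi)=\Theta\Big(\frac1{\log d}\Big).\tag{2}$$

Condition (1) also holds on sufficiently fine finite grids, so part (a) strengthens [S, Theorem 2] in its original setting too. The label laws in the proof are strictly positive, and the witness depends only on the first class probability. For $K=2$, the lower bound thus applies to ordinary binary smooth calibration.

**Why adding bins is not enough.** Take a fixed binary head and append the indicators of $d$ equal bins of its prediction. Every witness is then within $O(1/d)$ of the span, so that head has error $O(1/d)$ whenever it is stationary. The new features also create new heads, however, with new witnesses. Equation (2) shows that covering all heads at once needs exponentially more features.

**Outline of the lower bound.** Suppose all stationary heads have error of order at most $\varepsilon$. A duality argument shows that thresholds of feature combinations are close to $V$, at a cost of $\varepsilon$ for each halving of their margin. An extremal argument then uses (1) to find a threshold that splits the cells of any given small partition. From $O(\log d)$ such thresholds we approximate a random labeling of polynomially many cells by a single threshold, with error $O(\varepsilon\log d)$. The VC bound prevents this error from being small.

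## 7 DISCUSSION AND CONCLUSION

Stationarity guarantees exact calibration under all label laws only for histogram features. With an intercept and a feature of bounded density, its worst-case guarantee improves at best logarithmically in the dimension. This obstruction concerns exact population minimizers, so more data or more optimization does not remove it.

The bounds in Theorem 3 match in $d$ but differ by a factor of order $K$, and we have not optimized their constants. The supremum defining $\mathcal E_m$ allows heads of any norm, so regularized training is a separate question. The minimax auditing rate for $n<K^2$ is also not determined here.

## APPENDIX GUIDE

Appendices A and B prove Theorems 1 and 2. Appendices C and D prove the two parts of Theorem 3 and can be read independently. The letter $C$ denotes a universal constant that may change between occurrences.

## A PROOFS OF THE MINIMAX BOUNDS

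### A.1 The upper bound

We use three facts about the chaining functional $\gamma_2$ (Talagrand, 2014, Chapter 2):

- A centered process with subgaussian increments has expected supremum at most $C\gamma_2$.
- The functional $\gamma_2$ is at most $C$ times Dudley's entropy integral.
- For a Euclidean set, $\gamma_2$ is at most $C$ times its Gaussian width.

Taking products of partitions shows that $\gamma_2$ of a product space, with the sum metric, is at most $C$ times the sum of the two functionals.

Fix probability vectors $p_1,\dots,p_n$ and weights $z\in\mathbb R^n$, and let $T$ have rows $z_ip_i^\top$. For independent uniform signs $\zeta_i$, the process $\sum_i\zeta_iz_i\phi(a^\top p_i)$ has subgaussian increments in the metric
$$\|z\|_2\|\phi-\phi'\|_\infty+\|T(a-a')\|_2.$$
The outer functions have uniform metric entropy $O(1/t)$ at radius $t$, so their contribution is at most $C\|z\|_2$. The vectors $Ta$ have Gaussian width at most $\sqrt\mu\|T\|_F\le\sqrt\mu\|z\|_2$. Since $\mu\ge1$, the expected supremum is at most $C\sqrt\mu\|z\|_2$.

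Symmetrize, and apply this bound to each residual column $z^{(j)}=(Y_{ij}-p_j(X_i))_{i\le n}$. Since $\sum_j\|z^{(j)}\|_2\le\sqrt{2Kn}$, the expected uniform deviation of the witness correlations is at most $C\sqrt{\mu K/n}$. This deviation bounds the estimation error.

### A.2 A planted lower-bound construction

Assume first that $K\ge5$, and put $q=\lfloor K/5\rfloor\ge K/9$. Choose disjoint sets of classes $I_1,I_2,I_3$ of size $q$, and $q$ further disjoint pairs of classes $(l^+,l^-)$. Let $X=(i_1,i_2,i_3)$ be uniform on $I_1\times I_2\times I_3$, and set
$$p(X)=\frac{e_{i_1}+e_{i_2}+e_{i_3}}6+\frac{\mathbf 1}{2K}.$$
For each $l\le q$, draw independent uniform signs $z^l_i$ for $i\in I_1\cup I_2\cup I_3$. Define
$$\chi_l(X)=z^l_{i_1}z^l_{i_2}z^l_{i_3},\qquad\eta_z=p+\frac\theta{2K}\sum_l\chi_l\,(e_{l^+}-e_{l^-}),\qquad\theta^2=\frac{Kq}{2n}<1.$$

**Separation.** Let $b=\sqrt{\mu/K}$. The direction $a=bz^l$, extended by zeros, is feasible. The projection $a^\top p$ lies in a progression of four points with spacing $b/3$, along which $\chi_l$ alternates. Hence some $h_l\in\mathcal H_m$ satisfies $h_l(p)=b\chi_l/6$. Placing $\pm h_l$ in coordinates $l^\pm$ gives, for every $z$,
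$$\operatorname{psCE}_m(p)\ge\frac{q\theta b}{6K}\ge\frac1{230}\sqrt{\mu K/n}.$$

**Indistinguishability.** Let $Q_0$ be the law of the sample under $\eta=p$, and let $Q_1$ be its mixture over $z$. For an independent copy $\tilde z$, put $\omega_{lj}=q^{-1}\sum_{i\in I_j}z_i^l\tilde z_i^l$. These are independent averages of $q$ uniform signs. Under the null, the one-observation likelihood ratios for $z$ and $\tilde z$ have inner product $1+(\theta^2/K)\sum_l\omega_{l1}\omega_{l2}\omega_{l3}$. Therefore
$$1+\chi^2(Q_1\|Q_0)\le\big(\mathbb E\exp(q\,\omega_{11}\omega_{12}\omega_{13}/2)\big)^q.$$
For such an average $\omega$, we have $\mathbb Ee^{tq\omega}\le e^{qt^2/2}$. Integrating against a Gaussian gives $\mathbb Ee^{sq\omega^2/2}\le(1-s)^{-1/2}\le1+s$ for $0\le s\le1/2$. Applying the two bounds in turn,
$$\mathbb Ee^{q\omega_{11}\omega_{12}\omega_{13}/2}\le\mathbb Ee^{q\omega_{11}^2\omega_{12}^2/8}\le1+\frac{\mathbb E\omega_{11}^2}4=1+\frac1{4q}.$$
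Thus $\chi^2\le e^{1/4}-1$, and the total variation distance is at most $\frac12\sqrt{e^{1/4}-1}<1/3$.

For $K\le4$, take the constant prediction $p=\mathbf 1/K$ and $\eta=p+(\theta/K)(e_1-e_2)$ with $\theta^2=K/(8n)$. Then $\chi^2=(1+2\theta^2/K)^n-1\le e^{1/4}-1$. Constant witnesses give $\operatorname{psCE}_m\ge2\theta/K$, which exceeds the stated separation. □

## B PROOF OF THE GENERAL CRITERION

Write $p=p_W$. Under condition 2, every $h(p)$ with $h\in\mathcal H_m$ belongs to $V$, which gives condition 1.

Assume condition 1, fix $h\in\mathcal H_m$, and let $E_j=\{\min_kp_k\ge1/j\}$. Suppose $u\perp V$ is bounded and vanishes outside $E_j$. For small $\tau>0$, the vector $\eta=p+\tau u(e_1-e_2)$ is a label law at which $W$ is stationary. Hence $\mathbb E[u\,h(p)]=0$.

The restriction of $V$ to $E_j$ is finite-dimensional, hence closed in $L^1(E_j)$. By Hahn–Banach, the affine space
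$$\{v\in V:\ v=h(p)\text{ a.s. on }E_j\}$$
is nonempty. These spaces decrease with $j$, so they stabilize. The sets $E_j$ exhaust the input space, and therefore $h(p)\in V$.

By rescaling, $\psi(a^\top p)\in V$ for every $a\in\mathbb R^K$ and every Lipschitz $\psi$. If the law of a coordinate $p_k$ had $d+1$ support points, disjoint bumps around them would give $d+1$ independent elements of $V$. So $p$ takes finitely many values almost surely. Choose $a$ to separate these values. Suitable choices of $\psi$ then give their indicators. The indicators of positive-probability level sets are independent, so there are at most $d$ of them.

Finally, suppose $\mathcal E_m(\varphi)=0$. Applying the criterion to the logits $(v,0,\dots,0)$ shows that each $v\in V$ takes finitely many values and has its level-set indicators in $V$. Thus $\varphi$ takes finitely many values. A generic $v$ separates them, so $V$ is spanned by the indicators of the level sets of $\varphi$. Conversely, every head over a partition space satisfies condition 2. □

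## C PROOF OF THE LOGARITHMIC LOWER BOUND

Throughout this appendix, $1\in V$. Write
$$\|f\|=\mathbb E|f|,\qquad N(f)=\min_{v\in V}\|f-v\|,\qquad\operatorname{clip}(z)=\max\{-1,\min\{z,1\}\}.$$
The function $N$ is a seminorm, and $\mathbb E[uf]\le N(f)$ whenever $u\perp V$ and $|u|\le1$. A *sign function* is a measurable function with values $\pm1$. We set $\operatorname{sign}(0)=1$.

We use the standard optimality condition for convex integral functionals (Rockafellar, 1968). If $v$ minimizes a finite functional $\mathbb E\,\ell(X,v(X))$ over $V$, and $\ell(x,\cdot)$ is convex and uniformly Lipschitz, then some measurable selection of $\partial\ell(x,v(x))$ is orthogonal to $V$.

### C.1 From stationarity to approximation

Call $(u,v)$ *admissible* if $v\in V$, $u\perp V$, $|u|\le1$, and $uv\le0$ on $\{|v|>1\}$. Put
$$\varepsilon_*=\sup_{(u,v)\text{ admissible}}\mathbb E\big[|u|\,(|v|-1)_+\big].$$

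**Lemma C.1 (Reduction).** *For $K\ge2$ and $m\ge1$, we have $\mathcal E_m(\varphi)\ge\varepsilon_*/24$.*

*Proof.* Let $\sigma$ be the logistic function and let $(u,v)$ be admissible. The logits $(v+\log(K-1),0,\dots,0)$ give $p_1=\sigma(v)$. Set $\eta_1=p_1+u/4$ and divide the remaining mass equally among the other classes. We have $0<\eta_1<1$: on $\{|v|\le1\}$ because $\sigma(-1)>1/4$, and elsewhere because $uv\le0$. The head is stationary since $u\perp V$.

The function $\operatorname{clip}(\sigma^{-1}(t))/6$, extended by constants, is $1$-Lipschitz because $\sigma(1)\sigma(-1)>1/6$. Apply it to $p_1$ in the first witness coordinate, and set the other coordinates to zero. The correlation is $\mathbb E[u\operatorname{clip}(v)]/24$. Since $\mathbb E[uv]=0$,
$$\mathbb E[u\operatorname{clip}(v)]=-\mathbb E[u(v-\operatorname{clip}v)]=\mathbb E[|u|(|v|-1)_+].\qquad\square$$

Fix any $\varepsilon>\varepsilon_*$. It suffices to prove $\varepsilon\ge c/\log(d/\rho)$ for a universal $c>0$.

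For a sign function $s$, $t\ge0$ and $0<\alpha\le1$, define
$$\ell_{t,\alpha}(z)=(1-z)_++\alpha(z-1-t)_+,\qquad D_{t,\alpha}(s)=\min_{v\in V}\mathbb E\,\ell_{t,\alpha}(sv).$$
The minimum exists by coercivity, and $D_{0,1}(s)=N(s)$.

**Lemma C.2 (Cost of one scale).** *For every sign function $s$:*

1. $D_{t,\alpha}(s)\le D_{2t,\alpha}(s)+\varepsilon$.
2. $D_{t,2\alpha}(s)\le D_{t,\alpha}(s)+\varepsilon$ *if $\alpha\le1/2$.*
3. *A minimizer $v$ for $D_{t,1}(s)$ satisfies $\mathbb E(|v|-1-t)_+\le\varepsilon$.*

*Proof.* Let $v$ attain $D_{t,\alpha}(s)$. Choose $y\in-\partial\ell_{t,\alpha}(sv)$ with $sy\perp V$. Then $-\alpha\le y\le1$, and:

- $y=1$ where $sv<1$;
- $y\le0$ where $sv>1$;
- $y<0$ only where $sv\ge1+t$;
- $y=-\alpha$ where $sv>1+t$.

The pair $(sy,v)$ is therefore admissible, so
$$\mathbb E[|y|(|v|-1)_+]\le\varepsilon.\tag{3}$$
This gives claim 3. It also gives $\alpha\,\mathbb E(sv-1-t)_+\le\varepsilon$, and using $v$ as a competitor proves claim 2.

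For claim 1, let $y_\pm\ge0$ be the positive and negative parts of $y$. For all $z$ and $t'\ge0$,
$$\ell_{t',\alpha}(z)\ge y_+(1-z)+y_-(z-1-t'),$$
with equality at $t'=t$, $z=sv$. Substitute $z=sv'$ with $v'\in V$ and take expectations. The term involving $v'$ vanishes, so
$$D_{t',\alpha}(s)\ge\mathbb Ey_+-(1+t')\,\mathbb Ey_-,$$
with equality at $t'=t$. Hence $D_{t,\alpha}(s)-D_{2t,\alpha}(s)\le t\,\mathbb Ey_-$, which is at most $\varepsilon$ by (3). □

### C.2 Combining sign functions

Write $D=D_{1/2,1}$, so that
$$D(s)=\min_{v\in V}\mathbb E\operatorname{dist}(sv,[1,3/2]).$$
We have $D(-s)=D(s)\le N(s)$. Call $s$ *clean* if $D(s)\le88\varepsilon$. Constant signs are clean.

**Lemma C.3 (Cleaning).** *For every sign function $s$, there is a clean $s'$ with $\mathbb P(s\ne s')\le8D(s)$.*

*Proof.* Let $v$ attain $\beta=D(s)$. Then $\mathbb P(sv<1/2)\le2\beta$. For $|t|\le1/4$, the function $s_t=\operatorname{sign}(v-t)$ differs from $s$ only on this event. Averaging over $t\in[-1/4,1/4]$ gives a choice with
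$$\mathbb P(|v-t|<1/16)\le\tfrac14\,\mathbb P(|v|<1/2)\le\beta/2.$$
The competitor $16(v-t)$ and Lemma C.2(3) give
$$D_{32,1}(s_t)\le\beta/2+16\,\mathbb E(|v|-3/2)_+\le\beta/2+16\varepsilon.$$
Six applications of Lemma C.2(1) yield $D(s_t)\le\beta/2+22\varepsilon$. If $s$ is not clean, this is at most $3\beta/4$.

Repeat until the function is clean, which happens because $\varepsilon>0$. The total probability of a change is at most $2\beta\sum_{i\ge0}(3/4)^i=8\beta$. □

**Lemma C.4 (Random labelings).** *Let $b_1,\dots,b_k$ be clean, with $k\ge1$. For each $f:\{\pm1\}^k\to\{\pm1\}$ there is $v_f\in V$ such that, for uniformly random $f$,*
$$\mathbb E_f\,\mathbb P\big(\operatorname{sign}v_f\ne f(b_1,\dots,b_k)\big)\le Ck\varepsilon.$$

*Proof.* If $s_1z_1$ and $s_2z_2$ lie in $[1,3/2]$ for signs $s_1,s_2$, then $\min(s_1,s_2)\cdot2(z_1+z_2-1)\in[1,8]$. Combining minimizers by this formula gives $D_{8,1}(\min(s_1,s_2))\le2D(s_1)+2D(s_2)$. By Lemma C.2(1),
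$$D(\min(s_1,s_2))\le2D(s_1)+2D(s_2)+4\varepsilon.$$
The same bound holds for maxima, by negation.

For clean $b,s_+,s_-$, consider the selector
$$\max\{\min(b,s_+),\min(-b,s_-)\}.$$
It equals $s_\pm$ on $\{b=\pm1\}$ and has $D\le C\varepsilon$. By Lemma C.3, it agrees with a clean function outside probability $C_0\varepsilon$, for a universal $C_0$.

We construct clean approximations $s_f$ by induction on $k$, starting with the constants at $k=0$. Let $f_\pm$ be the restrictions of $f$ obtained by fixing its last argument. Let $s_f$ be a cleaned selector of $s_{f_+}$ and $s_{f_-}$ according to $b_k$. Its error is at most
$$C_0\varepsilon+\sum_\pm\mathbb P\big(b_k=\pm1,\ s_{f_\pm}\ne f_\pm(b_1,\dots,b_{k-1})\big).$$
Both $f_+$ and $f_-$ are uniform, and the events $\{b_k=\pm1\}$ partition the space. The average of the sum is therefore exactly the average error at level $k-1$. So the average error at level $k$ is at most $C_0k\varepsilon$.

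Finally, let $v_f$ attain $D(s_f)$. Then $\mathbb P(\operatorname{sign}v_f\ne s_f)\le88\varepsilon$. □

### C.3 Finding a separating threshold

For a pair $(X,X')$, write $\Delta f=f(X)-f(X')$.

**Lemma C.5 (Separation).** *There are universal $\gamma,\delta_0>0$ with the following property. Let $0<\rho\le\delta\le\delta_0$, and assume*
$$N(\operatorname{clip}g)\le\delta\quad\text{for all }g\in V\text{ with }\|g\|\le\rho^{-3}.\tag{4}$$
*Let $(X,X')$ have both marginals equal to $P_X$. Suppose some $\xi\in V$ has $\|\xi\|\le1$ and $\mathbb P(|\Delta\xi|>\rho)\ge1/2$. Then there is a sign function $s$ with*
$$N(s)\le65\delta,\qquad\mathbb P(s(X)\ne s(X'))\ge2\gamma.$$

*Proof.* We take $\delta_0$ small enough for each of the finitely many numerical requirements below.

**Step 1: an extremal feature.** Put $\tau=\rho^2$ and
$$\Phi(g)=\mathbb E\log_+(|\Delta g|/\tau).$$
This is continuous on $V$. Let $g$ maximize it on the compact ball $\{g\in V:\|g\|\le1\}$. Comparing with $\xi$, and using $\mathbb E|\Delta g|\le2$,
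$$\tfrac12\log(1/\rho)\le\Phi(g)\le2\log(1/\rho)\,\mathbb P(|\Delta g|>\tau)+2.$$
For $\delta_0\le e^{-20}$, it follows that
$$\mathbb P(|\Delta g|>\tau)\ge0.2.\tag{5}$$

**Step 2: quantization.** Set $q=1/32$, $J=2002/q$ and $t_i=t_0+iq$ for $0\le i\le J$. By averaging, choose $t_0\in[-1001,-1001+q)$ with
$$\mathbb P\big(\min_i|g-t_i|<\delta\big)\le64\delta.$$
Let $s_i=\operatorname{sign}(g-t_i)$. Applying (4) to $(g-t_i)/\delta$ gives $N(s_i)\le65\delta$.

Let $E=\{t_0\le g<t_J\}$, so that $\mathbb P(E^c)\le0.001$. Define $F=t_i$ on $\{t_i\le g<t_{i+1}\}$ for $i<J$, and $F=g$ outside $E$. Then $0\le g-F\le q$, and
$$g-F=\max\{t_0,\min\{g,t_J\}\}-t_0-\frac q2\sum_{i=1}^J(1+s_i).$$
The first term is an affine image of a clipped element of $V$ to which (4) applies. Hence $N(F)=N(g-F)\le C\delta$.

Let $v\in V$ be a best $L^1$ approximation to $F$. Then $\|v-F\|\le C\delta$. By optimality, there is $u\perp V$ with $|u|\le1$ and $u=\operatorname{sign}(v-F)$ wherever $v\ne F$.

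**Step 3: the approximation is usually accurate to order $\tau$.** Define
$$\psi_0(z)=\operatorname{clip}(8z/\tau)-\operatorname{clip}(2z/q),\qquad\psi(z)=\sum_{i=0}^{J-1}\psi_0(z-t_i).$$
The function $\psi_0$ satisfies $z\psi_0(z)\ge0$ and vanishes for $|z|\ge q/2$. Its absolute value is at least $1/2$ for $\tau/8\le|z|\le q/4$. Also $|\psi|\le1$.

Each argument of $\operatorname{clip}$ in $\psi(v)$ lies in $V$ and has norm at most $C\rho^{-2}\le\rho^{-3}$. Thus (4) gives
$$\mathbb E[u\,\psi(v)]\le N(\psi(v))\le2J\delta.$$
On $B=E\cap\{|v-F|\le q/4\}$ we have $u\,\psi(v)=|\psi_0(v-F)|$. Therefore
$$\tfrac12\,\mathbb P\big(B\cap\{|v-F|>\tau/8\}\big)\le2J\delta+\mathbb P(B^c).$$
Markov's inequality gives $\mathbb P(B^c)\le0.001+C\delta$. The set $G=E\cap\{|v-F|\le\tau/8\}$ consequently satisfies
$$\mathbb P(G^c)\le0.003+C\delta\le0.004.$$

**Step 4: improving the extremizer.** Put $2\gamma=0.001/J$. Suppose that each of $s_1,\dots,s_J$ separates $X$ from $X'$ with probability less than $2\gamma$. With probability at least $0.991$, both points then lie in $G$ and have the same value of $F$. So
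$$\mathbb P(|\Delta v|>\tau/4)\le0.009.\tag{6}$$

Let $\theta$ be uniform on $[15/16,1]$, and set $g_\theta=8(g-\theta v)$. This lies in the unit ball of $V$, because
$$\|g-\theta v\|\le(1-\theta)\|g\|+\theta\|g-v\|\le\tfrac1{16}+\tfrac1{32}+C\delta\le\tfrac18.$$
We compare the integrands of $\Phi(g_\theta)$ and $\Phi(g)$ in three cases.

- If $|\Delta g|\le\tau$, the original integrand is zero and cannot decrease.
- If $|\Delta g|>\tau$ and $|\Delta v|\le\tau/4$, then $|\Delta g_\theta|\ge6|\Delta g|$. The integrand increases by more than $1$.
- In the remaining case, put $a=\Delta v/\Delta g$. The average change is at least $\log8+\mathbb E_\theta\log|1-\theta a|$.

In the third case, if $|a|\le1/2$, then $|1-\theta a|\ge1/2$. Otherwise $1-\theta a$ is uniform on an interval of length at least $1/32$. The mean of $\log|z|$ over an interval of length $\lambda$ is at least $\log(\lambda/2)-1$. In either event, the average change is at least $-4$.

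Combining these cases with (5) and (6),
$$\mathbb E_\theta\Phi(g_\theta)-\Phi(g)\ge(0.2-0.009)-4(0.009)>0.$$
This contradicts the choice of $g$. Hence some $s_i$ has the required properties. □

### C.4 Proof of Theorem 3(a)

Fix $\delta=\min\{\delta_0,\gamma/1040\}$. We may assume $\rho\le\delta$. Indeed, replacing $\rho$ by $\min\{\rho,\delta\}$ preserves (1) and changes $\log(d/\rho)$ by at most a universal factor.

**Verifying (4).** Let $g\in V$, $|t|\le1$ and $r=\delta/3$. Use $(g-t)/r$ as a competitor for $D_{0,2^{-j}}$, and apply Lemma C.2(2) $j$ times. This gives
$$N(\operatorname{sign}(g-t))\le\mathbb P(|g-t|<r)+2^{-j}\frac{\|g\|+1}r+j\varepsilon.$$
Since $\operatorname{clip}g=\frac12\int_{-1}^1\operatorname{sign}(g-t)\,dt$, convexity of $N$ yields
$$N(\operatorname{clip}g)\le\frac\delta3+2^{-j}\frac{\|g\|+1}r+j\varepsilon.$$
Choose $j\le C\log(1/\rho)$ so that the middle term is at most $\delta/3$ whenever $\|g\|\le\rho^{-3}$. If $j\varepsilon>\delta/3$, the theorem follows. Otherwise (4) holds, and we assume it from now on.

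**Building a partition.** Let $A$ be a large universal integer and put $k=\lfloor A\log_2d\rfloor$. Suppose clean functions $b_1,\dots,b_{i-1}$ have been chosen, with $i\le k$. They define a partition with at most $d^A/2$ cells. Draw a cell according to its mass, and draw $X,X'$ independently from $P_X$ conditioned on it.

By (1), within a cell of mass $\pi$ the event $|\Delta\xi|\le\rho$ has conditional probability at most $d^{-A}/\pi$. Summing over cells gives $\mathbb P(|\Delta\xi|\le\rho)\le1/2$. Apply Lemma C.5, and clean the resulting function by Lemma C.3. Cleaning changes it on probability at most $520\delta\le\gamma/2$. We obtain a clean $b_i$ with
$$\mathbb P(b_i(X)\ne b_i(X'))\ge\gamma.$$
A Bernoulli variable with parameter $p$ has at least $4p(1-p)$ bits of entropy. Hence $H(b_i\mid b_1,\dots,b_{i-1})\ge2\gamma$, and
$$H(b_1,\dots,b_k)\ge2\gamma k.$$

Call a cell of the final partition *light* if its mass is positive and at most $\lambda=2^{-\gamma k/2}$. Let $\pi_L$ be the total mass of the light cells. There are at most $1/\lambda$ heavier cells, so
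$$2\gamma k\le H(b_1,\dots,b_k)\le1+\gamma k/2+\pi_Lk.$$
If $A\ge2/\gamma$, this gives $\pi_L\ge\gamma$.

**Counting thresholds.** For each light cell $I$, with mass $\pi_I$, draw an independent point $X_I$ from $P_X$ conditioned on $I$. Let $f_I$ be independent uniform signs, and put
$$R=\mathbb E\sup_{a\in\mathbb R^d}\sum_{I\text{ light}}\pi_If_I\operatorname{sign}\big(a^\top\varphi(X_I)\big).$$
Choosing the functions $v_f$ of Lemma C.4 shows that $R\ge\gamma-Ck\varepsilon$.

Linear thresholds in $\mathbb R^d$ have VC dimension at most $d$. By Sauer's lemma, they produce at most $(2^k+1)^d$ patterns on the points $X_I$. For $M$ vectors of Euclidean norm at most $\sqrt\lambda$, the expected maximum of their inner products with uniform signs is at most $\sqrt{2\lambda\log M}$. Since $\sum_{I\text{ light}}\pi_I^2\le\lambda$,
$$R\le\sqrt{2\lambda d(k+1)}.$$
We have $k\ge A$ and $d\le2^{2k/A}$. For a sufficiently large universal $A\ge8/\gamma$, it follows that
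$$R\le\sqrt{2(k+1)2^{-\gamma k/4}}\le\gamma/2.$$
Thus $Ck\varepsilon\ge\gamma/2$, and $\varepsilon\ge c/\log d\ge c/\log(d/\rho)$. Letting $\varepsilon\downarrow\varepsilon_*$ and applying Lemma C.1 completes the proof. □

## D A FEATURE MAP ATTAINING THE LOGARITHMIC RATE

Let $\nu=\lfloor\log_2d\rfloor$. Divide $[0,1]$ into $\nu$ equal blocks, and divide block $j$ into $2^j$ equal cells, for $0\le j<\nu$. The features are $x$ and the $2^\nu-1$ cell indicators. There are at most $d$ of them, they are bounded, and their span contains $1$.

Fix a stationary pair $(\eta,W)$, and write $p=p_W$ and $r=\eta-p$. On a cell $I$, the logit of class $k$ is $a_{I,k}+b_kx$. Relabel the classes so that $b_1\le\dots\le b_K$. For $1\le i<K$, define
$$\beta_i=b_{i+1}-b_i,\qquad P_i=\sum_{k>i}p_k,\qquad R_i=\sum_{k>i}r_k,\qquad y_i=\beta_i|I|\ \text{ on }I.$$
Call gap $i$ *wide* on a cell if $y_i>1$, and *narrow* otherwise. Each block has mass $1/\nu$, and $y_i$ halves from one block to the next. Summing geometric series gives
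$$\mathbb E[y_i;\ y_i\le1]\le2/\nu,\qquad\mathbb E[y_i^{-1};\ y_i>1]\le2/\nu.\tag{7}$$

### D.1 Wide gaps carry little residual

Fix $i$ with $\beta_i>0$. On each cell, $\log(P_i/(1-P_i))$ has derivative at least $\beta_i$. Let $t_I$ be its zero. If it is positive throughout the cell, let $t_I$ be the left endpoint, and if it is negative throughout, let $t_I$ be the right endpoint.

The function $z=\beta_i(x-t_I)$, defined cell by cell, belongs to $V$. Where $z>0$, we have $R_i\le1-P_i\le e^{-|z|}$. Where $z<0$, we have $-R_i\le P_i\le e^{-|z|}$. Stationarity gives $\mathbb E[R_iz]=0$, and hence
$$\mathbb E|R_iz|=2\,\mathbb E(R_iz)_+\le2\,\mathbb E\big[|z|e^{-|z|}\big]\le12/\nu.$$
The last step uses (7) and the fact that the cell average of $|z|e^{-|z|}$ is at most $\min\{y_i,2/y_i\}$.

The cell averages of $\mathbf 1\{|z|<1\}$ and $e^{-|z|}$ are each at most $2/y_i$. Since $|R_i|\le|R_iz|+\mathbf 1\{|z|<1\}$, we obtain
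$$\mathbb E[|R_i|;\ y_i>1]\le16/\nu,\qquad\mathbb E[\min\{P_i,1-P_i\};\ y_i>1]\le4/\nu.\tag{8}$$
These bounds also hold when $\beta_i=0$, because that gap is never wide.

### D.2 Proof of Theorem 3(b)

Define pointwise
$$S_1=\sum_{i\text{ wide}}\min\{P_i,1-P_i\},\qquad S_2=\sum_{i\text{ wide}}|R_i|,\qquad S_3=\sum_{i\text{ narrow}}y_i.$$
On each cell, the wide gaps divide the classes into groups of consecutive indices. For a group $G$, let $q^G$ be the prediction at the midpoint of the cell, conditioned on $G$. The derivative in $x$ of the conditional prediction has $\ell_1$ norm at most $\max_Gb_k-\min_Gb_k$. So the conditional prediction stays within $S_3$ of $q^G$ on the cell.

Given a witness $w$, put $\bar w_k=w_k(q^G)$ for $k\in G$. Each $\bar w_k$ is constant on cells, so $\mathbb E\langle r,\bar w\rangle=0$.

Set $P_0=1$ and $P_K=0$. At a point $x$, choose $k$ with $P_{k-1}\ge1/2>P_k$, and let $G$ be its group. The gaps bounding $G$, where they exist, are wide. Therefore
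$$\sum_{l\notin G}p_l\le S_1,\qquad\Big|\sum_{l\in G}r_l\Big|\le S_2.$$
It follows that
$$\|p-q^G\|_1\le2S_1+S_3,\qquad\sum_{l\notin G}|r_l|\le\sum_{l\notin G}(\eta_l+p_l)\le2S_1+S_2.$$
Inside $G$, use $\|r\|_1\le2$ and the $\ell_1$-Lipschitz property of the witnesses. Outside $G$, use $|w_l(p)-\bar w_l|\le2$. This gives
$$|\langle r,w(p)-\bar w\rangle|\le8S_1+2S_2+2S_3.$$
Taking expectations and applying (7) and (8),
$$|\mathbb E\langle r,w(p)\rangle|\le\frac{(32+32+4)(K-1)}\nu=\frac{68(K-1)}{\lfloor\log_2d\rfloor}.$$
The witness and the stationary pair were arbitrary, so the bound holds for $\mathcal E_m(\varphi)$. □
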